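\documentclass[aps,prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{How Close to the Band Edges Can a Finite Scatterer Be Chaotic?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random scatterer of $M$ sites, attached to a fixed number $N$ of one-dimensional tight-binding leads, is called chaotic at a given energy if its scattering matrix there follows the circular orthogonal ensemble (COE). Cauchy Hamiltonians have this property, but their law must be retuned at each energy. We determine what a single, energy-independent ensemble of real symmetric Hamiltonians can achieve. To stay within total variation distance $\epsilon$ of the COE at all energies lying at least $\delta$ inside the band, the least number of sites is $(N/2\pi^2)\ln(1/\delta)\ln(1/\epsilon)+O(\ln[1/(\delta\epsilon)])$. The least possible distance, averaged over the Brillouin zone, is of exact order $\sqrt M\exp(-\pi\sqrt{2M/N})$. For orthogonally invariant ensembles and small enough $\epsilon$, we prove that $\delta$ is at least of the Tracy-Widom order $M^{-2/3}$. When invariance is not required, the bulk distributions of the delay-times and (for $N=2$) of the thermopower can be maintained as $M\to\infty$ up to any distance $e^{-o(M)}$ from the edges.
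\end{abstract}
\maketitle

\section{Introduction}

Mesoscopic fluctuations are often measured on one collection of samples at many energies, by sweeping the Fermi level of a quantum dot or the frequency of a microwave cavity. For ideal contacts and time-reversal symmetry, random matrix theory assumes that at each of these energies the $N\times N$ scattering matrix $S$ follows the COE (see Ref.~\onlinecite{fs} for a review). This means~\cite{mehta} that
\begin{equation}
S=O\diag(e^{-2\pi iu_a})\,O^T,\qquad
P(u_1,\dots,u_N)\propto\prod_{a<b}|e^{2\pi iu_a}-e^{2\pi iu_b}|,
\label{coe}
\end{equation}
where $u\in[0,1]^N$ and $O$ is an independent Haar orthogonal matrix. The delay-times, which are the eigenvalues of $-iS^{-1}\partial_ES$, and the low-temperature thermopower also involve the energy derivative. In the bulk of the spectrum of a large cavity, Brouwer, Frahm and Beenakker~\cite{bfb} found
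\begin{equation}
\tau_H^{-1}\partial_ES=i\,S^{1/2}G^{-1}S^{1/2},\qquad
P(G)\propto(\det G)^{N/2}e^{-\tr G/2}.
\label{bulk}
\end{equation}
Here $\tau_H$ is the Heisenberg time, $S^{1/2}$ is the principal root, and $G$ is a real positive definite matrix independent of $S$. We call Eqs.~(\ref{coe}) and (\ref{bulk}) the bulk law. The thermopower distribution of Ref.~\onlinecite{vlsb} follows from it.

Abbout, Fleury, Muttalib and Pichard~\cite{afmp} examined what becomes of this law near the band edges of tight-binding leads (see also Ref.~\onlinecite{abbout}). They drew the $M\times M$ Hamiltonian from Brouwer's Cauchy ensemble~\cite{brouwer}, with center and width adjusted to the Fermi energy, so that $S$ is exactly in the COE at that energy. They found that the bulk distributions break down at the Tracy-Widom~\cite{tw} distance $M^{-2/3}$ from the edges. They also noticed that the level density at the Fermi energy traces a semi-circle along their family of ensembles.

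Since a collection of samples is not redrawn when the energy changes, one would like to replace that family by a single ensemble. Over how much of the band, and how accurately, can one ensemble of size $M$ be chaotic? Are the semi-circle and the scale $M^{-2/3}$ unavoidable?

We answer the first question by a sum rule valid for every ensemble (Sec.~\ref{sec:sum}), and by ensembles which saturate its leading term (Sec.~\ref{sec:opt}). At fixed accuracy, they approach the edges exponentially fast in $M$. For the second question, we show that orthogonal invariance forces both the semi-circle and a distance at least of order $M^{-2/3}$ (Sec.~\ref{sec:inv}). Without invariance, even the full bulk law can be kept up to a distance $e^{-o(M)}$ (Sec.~\ref{sec:delay}). All these statements concern the law at one energy at a time, and say nothing about correlations between energies.

The closest earlier results of random matrix theory treat either one energy~\cite{brouwer,afmp,abbout} or an infinite stationary spectrum~\cite{mps,aw}. We know of no previous bound for an arbitrary finite ensemble over an energy window. Sum rules of the Bode-Fano type~\cite{fano,han} and mode-number bounds of the Zolotarev type~\cite{xiang} constrain the response of one deterministic device. They do not apply directly here, because each sample has a unitary $S$, while an ensemble average is not a rational function of bounded degree. We do borrow several tools. The lower bound uses Newman's estimate from rational approximation~\cite{newman}. The construction adapts Wilson's logarithmic discretization~\cite{wilson}, the averaging over a shift of the grid~\cite{ywo,zp}, and the tapering of exponentially clustered poles~\cite{tnw}. The fact that a randomly shifted periodic spectrum gives a scalar Cauchy law is discussed in Ref.~\onlinecite{aw}.

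\section{Scattering over the Whole Conduction Band}

We use the model of Ref.~\onlinecite{afmp}, with $N\ge1$ leads instead of two, and we set the hopping term and $\hbar$ equal to one. An \emph{ensemble} is any probability law for a real symmetric $M\times M$ matrix $H$, with $M\ge N$. It does not depend on the energy, and no moment condition is imposed. Averages are written $\langle\cdot\rangle$. Positive constants $c,C$, and those implied by $O(\cdot)$, depend at most on $N$.

Let $W$ consist of the first $N$ columns of the $M\times M$ identity matrix. With $z=e^{ik}$, the energy is $E=-z-1/z$, the lead self-energy is $-z$, and $\Gamma=\sin k$. The scattering matrix $-1+2i\Gamma(E-K+z)^{-1}$ can be written
\begin{equation}
S=-z\,(z+K)(1+zK)^{-1},\qquad K(E)=W^T(E-H)^{-1}W .
\label{S}
\end{equation}
Decoupled sites can be added without changing $S$. We denote by $d(E)\in[0,1]$ the total variation distance between the law of $S(E)$ and the COE, that is, the largest difference between the probabilities which they give to an event.

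The convenient coordinate on the band $-2<E<2$ is
\begin{equation}
x=\ln\tan\frac k2,\qquad E=2\tanh x,\qquad dx=\frac{dE}{2\Gamma^2}=\cosh x\,dk .
\end{equation}
A \emph{window} is a compact interval $I$ of the $x$ axis, and $\ell$ denotes its length. The energies $|E|\le2-\delta$ form a window with $\ell=\ln[(4-\delta)/\delta]$.

The function $z(w)=(1+ie^w)/(1-ie^w)$ maps the strip $0<\Im w<\pi$ onto the unit disc. It sends the real point $x$ to $e^{ik}$, and the lower half of the strip onto the upper half-disc, where $\Im E>0$. It sends the midline onto the diameter,
\begin{equation}
z(x+i\pi/2)=-\tanh(x/2),
\label{diam}
\end{equation}
which represents the real energies outside the band.

\section{A Sum Rule for Chaotic Scattering}
\label{sec:sum}

\begin{theorem}\label{th:sum}
For every ensemble of size $M$ and every window $I$,
\begin{equation}
\int_I\ln\frac1d\;dx\;\le\;\frac{2\pi^2M}{N}+C\,(\ell+\ln2M).
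\label{sumrule}
\end{equation}
In particular, the energies at which $S$ follows the COE exactly form a set of measure zero.
\end{theorem}

The idea is that chaos inside the band forces $S$ to be small outside it, while a rational function of bounded degree cannot be very small there. Bound states give $S$ poles outside the band, so we need an observable which stays bounded at these poles. We take
\begin{equation}
f(z)=\frac1N\tr\frac{R}{R+2i},\qquad R=S/z .
\end{equation}
The rational matrix $R$ is unitary on the circle and real symmetric on the diameter. Hence $|f|\le1$ on both. Moreover,
\begin{equation}
\frac{R}{R+2i}=\frac{z+K}{(1-2iz)(K-p)},\qquad p=\frac{2i-z}{1-2iz},\qquad
\Im p=\frac{2(1-|z|^2)+3\Im z}{|1-2iz|^2}.
\end{equation}
In the open upper half-disc, $\Im K\le0$ and $\Im p>0$. Thus, for every $H$, the function $f$ has no pole in the closed upper half-disc.

On the circle, $f$ is a convergent series in the traces of positive powers of $S$. The COE is invariant under $S\to e^{i\theta}S$, so the COE average of $f$ vanishes. Therefore
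\begin{equation}
|\langle f(e^{ik})\rangle|\le2d(E).
\label{fd}
\end{equation}
At the point (\ref{diam}) of the diameter, let $r_a$ be the eigenvalues of $R$, and define
\begin{equation}
F(x)=\langle\Re f\rangle=\Big\langle\frac1N\sum_a\frac{r_a^2}{r_a^2+4}\Big\rangle,\qquad
\Pi(x)=\prod_a\min(1,|r_a|).
\label{F}
\end{equation}

To transfer the bound (\ref{fd}) to the diameter, we use the two probability kernels $\mathcal P(x)=1/(\pi\cosh x)$ and $\mathcal G(x)=\pi^{-1/2}e^{-x^2}$. Let $\psi(x)$ be any bounded measurable function with $0\le\psi\le\ln(1/d)$. Let $g$ be the outer function in the disc with $g(0)>0$ and $|g(e^{\pm ik})|=e^{\psi(x)}$. It is bounded, and the Poisson formula for the strip gives $g=\exp[(\mathcal P*\psi)(x)]$ at the point (\ref{diam}).

For fixed $H$ and real $x_0$, Cauchy's theorem shows that $f(z(w))\,g(z(w))\,\mathcal G(w-x_0-i\pi/2)$ has the same integral along $\Im w=\pi/2$ as along $\Im w=0$. We average this identity over $H$ and take its real part. On the real line, $|\langle f\rangle g|\le2$ and the Gaussian has modulus $e^{\pi^2/4}\mathcal G(x-x_0)$. It follows that
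\begin{equation}
\int\mathcal G(x-x_0)\,F(x)\,e^{(\mathcal P*\psi)(x)}\,dx\le2e^{\pi^2/4}\qquad\text{for all }x_0 .
\label{key}
\end{equation}

The size of the scatterer enters through the following bound, proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:pi}
For every $H$, one has $\int_{-\infty}^\infty\ln(1/\Pi)\,dx\le\frac{\pi^2}{2}(2M+N)$.
\end{lemma}

Since $r^2/(r^2+4)\ge\min(1,r^2)/5$, the inequality of arithmetic and geometric means gives $F\ge\langle\Pi^{2/N}\rangle/5$. We insert this in Eq.~(\ref{key}) and apply Jensen's inequality in both $H$ and $x$. As $\ln10+\pi^2/4<5$, the result is
\begin{equation}
\mathcal G*\mathcal P*\psi\le5+\frac2N\,\mathcal G*\langle\ln(1/\Pi)\rangle .
\end{equation}
Take $\psi$ supported in $I$, and integrate over the points within distance $s=\ln4M$ of $I$. The kernel $\mathcal G*\mathcal P$ is at most $(2/\pi)e^{1/4-|x|}$, so its mass outside $[-s,s]$ is below $1/(2M)$. Lemma~\ref{lem:pi} then yields
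\begin{equation}
\Big(1-\frac1{2M}\Big)\int_I\psi\,dx\le5(\ell+2s)+\frac{2\pi^2M}N+\pi^2 .
\end{equation}
Letting $\psi$ increase to $\ln(1/d)$ on $I$ proves Theorem~\ref{th:sum}.

The distance $d$ was used only in Eq.~(\ref{fd}). The sum rule therefore also holds with $d$ replaced by $|\langle f\rangle|/2$. The obstruction is already visible in one smooth average over the eigenphases of $S$.

\section{Optimal Ensembles and Their Distance to the Edges}
\label{sec:opt}

The leading term of the sum rule is attained for every slowly varying profile of accuracy.

\begin{theorem}\label{th:opt}
Let $I$ be a window, and let $\Lambda:I\to[0,\infty)$ satisfy $|\Lambda(x)-\Lambda(x')|\le|x-x'|$. There is an ensemble with $d\le e^{-\Lambda}$ on $I$ and
\begin{equation}
M\le\frac N{2\pi^2}\int_I\Lambda\,dx+C\,(1+\ell+\max\Lambda).
\end{equation}
\end{theorem}

The proof rests on two lemmas, established in Appendix~\ref{app:B}. The first provides a finite ladder of poles which can be slid along the band by a parameter $u$.

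\begin{lemma}\label{lem:ladder}
For $I$ and $\Lambda$ as above, there are a smooth function $n(x)$ with $1\le n'-\Lambda/2\pi^2\le C$ on $I$, an integer $m\le\frac1{2\pi^2}\int_I\Lambda\,dx+C(1+\ell+\max\Lambda)$, and functions
\begin{equation}
y_u(x)=\sum_{j=1}^m\frac{c_j(u)}{\sinh[x-x_j(u)]},\qquad c_j(u)>0,\quad x_j(u)\in\mathbb R,
\end{equation}
such that for $x\in I$ and $u\in[0,1]$,
\begin{equation}
y_u(x)=\cot\pi[n(x)-u]+\eta(x,u),\qquad
|\eta|+|\partial_u\eta|+\frac{|\partial_x\eta|}{n'(x)}\le Ce^{-\Lambda(x)} .
\label{ladder}
\end{equation}
If $\Lambda$ is constant, so is $n'$.
\end{lemma}

The second turns such sums into Hamiltonians.

\begin{lemma}\label{lem:real}
Let $X(x)=\sum_{j=1}^mv_jv_j^T/\sinh(x-x_j)$, with $v_j\in\mathbb R^N$ and $x_j\in\mathbb R$. There is a real symmetric $H$ of size at most $m+2N$ whose scattering matrix is $S=z^3(1-iX)(1+iX)^{-1}$.
\end{lemma}

To prove Theorem~\ref{th:opt}, apply Lemma~\ref{lem:ladder} to $\Lambda+\Lambda_0$, where $\Lambda_0$ is a large constant depending on $N$. Draw $O$ and $u_1,\dots,u_N$ from Eq.~(\ref{coe}), once for all energies. Apply Lemma~\ref{lem:real} to
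\begin{equation}
X(x)=O\diag\big(y_{u_a}(x)\big)\,O^T .
\end{equation}
This uses at most $Nm+2N$ sites. Writing $\vartheta=\pi[n(x)-u]$, we have
\begin{equation}
\frac{1-iy_u}{1+iy_u}=-e^{2i\vartheta}e^{-2\pi i\varphi(u)},\qquad
\varphi(u)=\frac1\pi\arg\big(1+\eta\,e^{i\vartheta}\sin\vartheta\big).
\end{equation}
At a fixed $x\in I$, Eq.~(\ref{ladder}) gives $|\varphi|+|\varphi'|\le\varepsilon$ with $\varepsilon=Ce^{-\Lambda(x)-\Lambda_0}$. The scattering matrix is
\begin{equation}
S=-z^3e^{2\pi in(x)}\;O\diag\big(e^{-2\pi i[u_a+\varphi(u_a)]}\big)\,O^T .
\end{equation}
The map $u_a\to u_a+\varphi(u_a)$ is one-to-one, with Jacobian $1+O(\varepsilon)$. Its image is a cube which differs from $[0,1]^N$ by a volume $O(\varepsilon)$. The density in Eq.~(\ref{coe}) is periodic and Lipschitz, so this map changes the law of $u$ by $O(\varepsilon)$ in total variation. The deterministic phase in front preserves the COE. Hence $d\le C\varepsilon\le e^{-\Lambda(x)}$ when $\Lambda_0$ is large, and Theorem~\ref{th:opt} is proved.

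Let $M_*(\delta,\epsilon)$ be the least size of an ensemble with $d(E)\le\epsilon$ for all $|E|\le2-\delta$. Theorem~\ref{th:opt} with $\Lambda=\ln(1/\epsilon)$ bounds $M_*$ from above. This also controls the term $\ln 2M_*$ in Eq.~(\ref{sumrule}), which then bounds $M_*$ from below. Uniformly for $0<\delta,\epsilon\le1/2$, we obtain
\begin{equation}
\boxed{\;M_*(\delta,\epsilon)=\frac N{2\pi^2}\ln\frac1\delta\,\ln\frac1\epsilon+O\Big(\ln\frac1\delta+\ln\frac1\epsilon\Big).\;}
\label{Mstar}
\end{equation}

We can also ask for the best performance over the entire band. Let $\bar d_M$ be the infimum of $\pi^{-1}\int_0^\pi d\,dk$ over all ensembles of size $M$. Then
\begin{equation}
\boxed{\;c\,\sqrt M\,e^{-\pi\sqrt{2M/N}}\le\bar d_M\le C\,\sqrt M\,e^{-\pi\sqrt{2M/N}}.\;}
\label{zone}
\end{equation}
To see this, put $L=\pi\sqrt{2M/N}$. Jensen's inequality and Eq.~(\ref{sumrule}) give
\begin{equation}
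\int_0^\pi d\,dk\ge\int_{-L}^Ld\,e^{-|x|}dx\ge
2L\exp\Big[-\frac L2-\frac1{2L}\int_{-L}^L\ln\frac1d\,dx\Big]\ge cLe^{-L}.
\end{equation}
Conversely, take $\Lambda=L'-|x|$ on $[-L',L']$, with $L'=L-C'$. For a suitable constant $C'$, Theorem~\ref{th:opt} needs at most $M$ sites, and $\int_0^\pi d\,dk\le4(L'+1)e^{-L'}$. For the finitely many $M$ with $L'<1$, the bound $d\le1$ suffices. In the two-lead model of Ref.~\onlinecite{afmp}, the order in Eq.~(\ref{zone}) is $\sqrt M\,e^{-\pi\sqrt M}$.

The construction gives another meaning to the crossover parameter $\alpha=\Gamma^2/\Delta$ of Ref.~\onlinecite{afmp}, where $\Delta$ is the local level spacing. The number of levels per unit length of $x$ is $2\alpha$. For our ladders it is $Nn'$, so they achieve $d\le C\exp(-4\pi^2\alpha/N)$. To keep a uniform accuracy, they keep $\alpha$ constant along the window.

\section{Invariant Ensembles, the Semi-Circle and the Tracy-Widom Scale}
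\label{sec:inv}

We call an ensemble invariant if $H$ and $OHO^T$ have the same law for every orthogonal $M\times M$ matrix $O$. The Gaussian and Cauchy ensembles are examples, but we allow any joint law of the eigenvalues. Such ensembles stay very far from the optimum (\ref{Mstar}).

\begin{theorem}\label{th:inv}
(a) If a sequence of invariant ensembles has $d(E)\to0$ on a set of energies of positive measure, its mean level density per site converges weakly to the semi-circle law on $[-2,2]$.

(b) There is $\epsilon_0>0$, depending only on $N$, with the following property. Let $0<\epsilon\le\epsilon_0$ and $0<\sqrt\delta\,\ln(1/\epsilon)\le1/10$. An invariant ensemble with $d(E)\le\epsilon$ for all $|E|\le2-\delta$ has
\begin{equation}
M\ge\frac{c\,\delta^{-3/2}}{\epsilon\,\ln^3(1/\epsilon)} .
\label{invbound}
\end{equation}
In particular, an invariant ensemble can have $d\le\epsilon_0$ on $|E|\le2-\delta$ only if $\delta\ge cM^{-2/3}$.
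\end{theorem}

For part (a), fix $y>0$ and consider $\Phi(E)=\langle(K_{11}-iy)^{-1}\rangle+(z+iy)^{-1}$ for $\Im E>0$, with $|z|<1$. This function is analytic and bounded by $2/y$. When $S(E)$ follows the COE, $K_{11}(E)$ is a Cauchy variable of center $E/2$ and width $\Gamma$~\cite{brouwer,afmp}, and $\Phi(E)$ vanishes. In general, therefore, $|\Phi|\le2d/y$ on the band.

Since $\ln|\Phi|$ lies below the Poisson integral of its boundary values, $\Phi\to0$ throughout the upper half-plane. At fixed complex $E$, the bound $|K_{11}|\le1/\Im E$ gives $y^2\Phi=\langle K_{11}\rangle+z+O_E(1/y)$, uniformly over ensembles. As $y$ is arbitrary, $\langle K_{11}\rangle\to-z$. This is the Stieltjes transform of the semi-circle. Invariance gives $\langle K_{11}\rangle=M^{-1}\langle\tr(E-H)^{-1}\rangle$, and part (a) follows.

For part (b), we show that $K_{11}$ must fluctuate very little just outside the band, which random eigenvectors do not allow. Put $h=\sqrt\delta\ln(1/\epsilon)$ and $x_0=\ln h$. In Eq.~(\ref{key}), take $\psi=\ln(1/\epsilon)$ on the window $|x|\le\ell/2$ and $\psi=0$ elsewhere. Since $e^{-\ell/2}\le\sqrt\delta$, we have for $|x-x_0|\le1$
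\begin{equation}
(\mathcal P*\psi)(x)\ge\Big(1-\frac4\pi e^{|x|}\sqrt\delta\Big)\ln\frac1\epsilon\ge\ln\frac1\epsilon-\frac{4e}\pi .
\end{equation}
Thus $\int_{x_0-1}^{x_0+1}F\,dx\le C\epsilon$. We can choose $x_1\in[x_0-1,x_0-\frac12]$ and $x_2\in[x_0+\frac12,x_0+1]$ with $F(x_i)\le C\epsilon$. Let $z_i=-\tanh(x_i/2)$ and $E_i=-z_i-1/z_i$. By avoiding a countable set, we may assume that $E_i$ is almost surely not an eigenvalue of $H$. Both $z_i$ exceed $1/2$, and the numbers $1-z_i^2$, $1-z_1z_2$ and $z_1-z_2$ lie between $ch$ and $Ch$.

For an eigenvalue $\kappa$ of $K$, set $D=(\kappa+z)/(1-z^2)$. The corresponding term of Eq.~(\ref{F}) is $D^2/[D^2+4(1+zD)^2]$, which is at least $\min(1,D^2)/17$. Since $|K_{11}+z|\le\|K+z\|$, we get
\begin{equation}
\langle\min(1,\xi_i^2)\rangle\le C\epsilon,\qquad\xi_i=[K_{11}(E_i)+z_i]/h .
\label{xi}
\end{equation}

Now condition on the eigenvalues $\lambda_j$ of $H$. By invariance, $h\xi_i$ has the law of $\sum_jo_j^2b_{ij}$, where $b_{ij}=z_i+(E_i-\lambda_j)^{-1}$ and $o$ is uniform on the unit sphere. With a bar for the mean over $j$,
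\begin{equation}
h^2\langle\xi_i^2\rangle_o=\frac{M\,(\overline{b_i})^2+2\,\overline{b_i^2}}{M+2}.
\label{sphere}
\end{equation}
The fourth moment of a quadratic form in independent standard Gaussian variables is at most $81$ times the square of its second moment~\cite{janson}. The same holds on the sphere, because the length of a Gaussian vector is independent of its direction. The Paley-Zygmund inequality then gives $\langle\min(1,\xi_i^2)\rangle_o\ge c\min(1,\langle\xi_i^2\rangle_o)$. For small $\epsilon_0$, Eq.~(\ref{xi}) therefore implies that some spectrum has $\langle\xi_i^2\rangle_o\le C\epsilon$ for both $i$. For this spectrum, Eq.~(\ref{sphere}) gives
\begin{equation}
|\overline{b_i}|\le Ch\sqrt\epsilon,\qquad\overline{b_i^2}\le CM\epsilon h^2 .
\label{bb}
\end{equation}
On the other hand, the resolvent identity reads
\begin{equation}
\overline{b_1b_2}=\frac{z_1z_2}{1-z_1z_2}\Big(z_1z_2-\frac{\overline{b_1}-\overline{b_2}}{z_1-z_2}\Big)+z_1\overline{b_2}+z_2\overline{b_1}.
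\end{equation}
For small $\epsilon_0$, the first bound of Eq.~(\ref{bb}) makes this at least $c/h$. The second bound and the Cauchy-Schwarz inequality make it at most $CM\epsilon h^2$. Hence $M\epsilon h^3\ge c$, which is Eq.~(\ref{invbound}). The last assertion follows by taking $\epsilon=\epsilon_0$. It is trivial when $\delta$ is too large for Eq.~(\ref{invbound}) to apply.

\section{Bulk Delay-Time and Thermopower Distributions near the Edges}
\label{sec:delay}

The ensembles of Sec.~\ref{sec:opt} reproduce the law of $S$, but their delay-times are almost deterministic. Superposing more ladders than there are leads restores the full bulk law.

\begin{theorem}\label{th:delay}
Let $0<\delta_M\le1/2$ with $\ln(1/\delta_M)=o(M)$. There are ensembles of size $M$, and deterministic times $\tau_H(E)$ depending on $M$, with the following property. For every sequence with $|E_M|\le2-\delta_M$, the pair $(S,\tau_H^{-1}\partial_ES)$ at $E_M$ converges in distribution to the bulk law (\ref{coe}), (\ref{bulk}).
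\end{theorem}

Take an integer $J\ge2N+1$ and apply Lemma~\ref{lem:ladder} on the window $|E|\le2-\delta_M$, with the constant profile $\Lambda=J$. Draw $O$ and $u_1,\dots,u_J$ from the COE of size $J$. Let $X$ be the upper left $N\times N$ block of $O\diag(y_{u_a})O^T$. This transplants to the coordinate $x$ a periodic model akin to the stub model of Ref.~\onlinecite{bb}. Lemma~\ref{lem:real} realizes it with at most $CJ^2(1+\ell)$ sites. Since $\ell=o(M)$, we can let $J\to\infty$ while using at most $M$ sites.

The ladders have $\nu=Jn'$ poles per unit length of $x$. We take for $\tau_H$ the corresponding Heisenberg time $2\pi\nu\,dx/dE=\pi\nu/\Gamma^2$.

At every $x$, the matrix $\mathcal X=O\diag(\cot\pi[n(x)-u_a])O^T$ is the Cayley transform of a COE matrix. It thus has the Cauchy density~\cite{brouwer}, proportional to $\det(1+\mathcal X^2)^{-(J+1)/2}$. It also satisfies $\partial_x\mathcal X=-\pi n'(1+\mathcal X^2)$. Write its first $N$ rows as $\big(A,\,(1+A^2)^{1/2}Z\big)$, with $A$ of size $N\times N$, and put $G=J(1+ZZ^T)^{-1}$. Equation~(\ref{ladder}) gives, in operator norm and uniformly on the window,
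\begin{equation}
X=A+O(e^{-J}),\qquad
\frac{\partial_xX}{\pi\nu}=-(1+A^2)^{1/2}G^{-1}(1+A^2)^{1/2}+O(e^{-J}).
\label{XA}
\end{equation}
Appendix~\ref{app:C} shows that $A$ and $G$ are independent, that $(1-iA)(1+iA)^{-1}$ follows the COE, and that the law of $G$ tends to the one in Eq.~(\ref{bulk}). None of these laws depends on $x$.

For $S_0=(1-iX)(1+iX)^{-1}$, we have $\partial_xS_0=-2i(1+iX)^{-1}\partial_xX\,(1+iX)^{-1}$. The matrix $(1+A^2)^{1/2}(1+iA)^{-1}$ is the principal root of $(1-iA)(1+iA)^{-1}$. By Eq.~(\ref{XA}) and continuity, $(S_0,\partial_xS_0/2\pi\nu)$ therefore converges to the bulk law. Passing to $S=z^3S_0$ adds $O(1/\nu)$ to the second entry and multiplies both entries by a phase. The bulk law is invariant under this phase, which proves Theorem~\ref{th:delay}.

The rescaled delay-times are continuous functions of the pair. For $N=2$, so is the dimensionless thermopower $\sigma_k=\tau_H^{-1}\partial_E\ln|S_{12}|^2$, outside the null set $S_{12}=0$. Their distributions thus converge to those of Refs.~\onlinecite{bfb,vlsb} (without charging effects) throughout the window.

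\section{Summary and conclusions}

No finite ensemble is exactly chaotic on an interval of energies. The cost of being nearly so is fixed by the sum rule (\ref{sumrule}): to leading order, each site adds at most $2\pi^2/N$ to the integral of $\ln(1/d)$ over $x$. Randomly shifted ladders attain this rate, which gives Eqs.~(\ref{Mstar}) and (\ref{zone}). The band edges alone do not impose the scale $M^{-2/3}$, either on $S$ or on the delay-times and the thermopower. That scale becomes a barrier once the ensemble is orthogonally invariant, whatever the law of its eigenvalues.

Three points are not settled here. Equation~(\ref{Mstar}) gives the leading term when both $\delta$ and $\epsilon$ tend to zero, but not when $\epsilon\to0$ in a fixed window. Equation~(\ref{invbound}) is only a lower bound, and we have not shown that an invariant ensemble attains it. Finally, Theorem~\ref{th:delay} gives no rate. It would be interesting to know the least number of sites needed to reproduce the delay-time distribution to a prescribed accuracy.

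\appendix
\section{Lower bound on the scattering matrix outside the band}
\label{app:A}

We prove Lemma~\ref{lem:pi}. Let $\mathcal A(z)=1+z^2+zH-z^2WW^T$ and $\mathcal D(z)=\det\mathcal A(z)$. Equation~(\ref{S}) and the identity $K(1+zK)^{-1}=W^T(E-H+zWW^T)^{-1}W$ give
\begin{equation}
R=-z+z(1-z^2)\,W^T\mathcal A^{-1}W .
\end{equation}
By the Schur complement formula, the product of $\mathcal D$ with any minor of $R$ is a polynomial. Since $\mathcal D=(-z)^M\det(E-H)\det(1+zK)$, and since $E$ is unchanged by $z\to1/z$,
\begin{equation}
\mathcal D(z)\det R(z)=(-1)^Nz^{2M+N}\mathcal D(1/z).
\label{detR}
\end{equation}
This polynomial has degree $2M+N$, because $\mathcal D(0)=1$.

Let $b$ be the Blaschke product formed with the zeros of $\mathcal D$ in the open disc. For each $q$, the product $b\,\wedge^qR$ of $b$ with the $q$th exterior power of $R$ is rational, analytic in the disc and unitary on the circle. Its norm in the disc is thus at most one. On the diameter, choose for $q$ the number of $|r_a|$ which exceed one. This gives $\prod_a\max(1,|r_a|)\le1/|b|$, and so
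\begin{equation}
\Pi\ge|b\det R| .
\end{equation}
By Eq.~(\ref{detR}), $b\det R$ is a Blaschke product with at most $2M+N$ factors.

It remains to use Newman's estimate~\cite{newman} for one factor, whose proof is short. In the strip, minus the logarithm of its modulus is the Green function with a pole at some height $y_0$. The integral of this function over $x$, at height $y$, vanishes for $y=0,\pi$ and has second derivative $-2\pi\delta(y-y_0)$. On the midline it therefore equals $\pi\min(y_0,\pi-y_0)\le\pi^2/2$. Summing over the factors proves the lemma.

\section{Construction of the optimal scatterers}
\label{app:B}

\subsection{The infinite ladder}

Extend $\Lambda$ continuously by constants outside $I=[a,b]$, and put $\rho=\Lambda/2\pi^2$. The function $\rho*\mathcal G$ is entire. Since $\rho$ is Lipschitz and $\int\mathcal G(s+iy)\,ds=1$, we have $|(\rho*\mathcal G)(x+iy)-\rho(x)|\le C_1$ for $|y|\le2\pi$, with an absolute constant $C_1$. Define $n$ by $n(0)=0$ and $n'=1+C_1+\rho*\mathcal G$. Then $1\le n'-\rho\le C$ and $|n''|\le1$ on the real axis. For $0\le y\le2\pi$,
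\begin{equation}
|n'(x+iy)|\le Cn'(x),\qquad\Im n(x+iy)\ge y\,[1+\rho(x)] .
\label{Imn}
\end{equation}
For $j\in\mathbb Z$, define $x_j(u)$ by $n(x_j)=j+u$, and put $c_j=1/[\pi n'(x_j)]$. Let $y_u^\infty(x)=\sum_{j\in\mathbb Z}c_j/\sinh(x-x_j)$.

We integrate $\cot\pi[n(w)-u]/\sinh(x-w)$ around the strip $|\Im w|\le3\pi/2$. The vertical sides are placed where $n-u$ is a half-integer. By Eq.~(\ref{Imn}) the cotangent is bounded on them, so their contribution vanishes as they recede. The poles are the points $x_j$, $x$ and $x\pm i\pi$. With $q(w)=\cot\pi[n(w)-u]+i$, the residue theorem gives
\begin{equation}
y_u^\infty(x)=\cot\pi[n(x)-u]-2\Re q(x+i\pi)+\frac1\pi\int\frac{\Re q(s+3\pi i/2)}{\cosh(x-s)}\,ds .
\label{residue}
\end{equation}
For $\pi\le y\le3\pi/2$, Eq.~(\ref{Imn}) gives $|q|+|\partial_uq|\le Ce^{-y\Lambda(s)/\pi}$ at the point $s+iy$. Also $\partial_wq=-n'\partial_uq$. Finally, $\Lambda(s)\ge\max(0,\Lambda(x)-|x-s|)$, so that
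\begin{equation}
\int e^{-3\Lambda(s)/2-|x-s|}\,ds\le6e^{-\Lambda(x)} .
\end{equation}
The last two terms of Eq.~(\ref{residue}) therefore obey the bound required of $\eta$ in Eq.~(\ref{ladder}).

\subsection{Reduction to finitely many poles}

We keep the terms with $x_j(1)>a-1$ and $x_j(0)<b+1$. Their number is at most $n(b+1)-n(a-1)+2$, which is within the bound of Lemma~\ref{lem:ladder}. The others form two tails. We treat the left one, and the right one follows by $x\to-x$.

The left tail equals $\int\phi\,d\mu_u$, where
\begin{equation}
\phi(s)=\frac{e^x}{e^{2x}-s},\qquad\mu_u=\sum_{j:\,x_j(1)\le a-1}2c_je^{x_j}\,\delta_{e^{2x_j}} .
\end{equation}
The measure $\mu_u$ lives on $(0,e^{2a-2}]$. From $n'\ge1$ and $|n''|\le1$ we get $c_j\le x_{j+1}-x_j\le1$, so its mass is at most $Ce^a$. We also get $|\partial_ux_j|\le1$ and $|\partial_u\ln c_j|\le1$.

Replace $\mu_u$ by its Gauss quadrature $\tilde\mu_u$ with $L=\lceil\max\Lambda\rceil+1$ nodes. The nodes lie in $(0,e^{2a-2})$ and the weights are positive. Hence $\int\phi\,d\tilde\mu_u$ is a sum of $L$ terms of the required form. Nodes and weights are continuously differentiable in $u$, because the moments are and $\mu_u$ has infinite support.

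To estimate the error at $u=u_0$, let $p$ be the monic polynomial which vanishes at the nodes of $\tilde\mu_{u_0}$. Put $\chi(s)=\phi(s)\,p(s)^2/p(e^{2x})^2$. Then $\phi-\chi$ is a polynomial of degree $2L-1$, which the quadrature integrates exactly for every $u$. The error is thus $\int\chi\,d\mu_u-\int\chi\,d\tilde\mu_u$. Since $\chi$ has double zeros at the nodes, the second integral and its $u$ derivative vanish at $u_0$, for all $x\in I$.

For $0\le s\le e^{2a-2}$ and $x\ge a$, each linear factor of $p(s)/p(e^{2x})$ has modulus at most $1/(e^2-1)<1/6$. The same is true of $s$ times its derivative. Therefore
\begin{equation}
|\chi|+s|\partial_s\chi|+|\partial_x\chi|\le CL\,36^{-L}e^{-x}.
\end{equation}
The error and its derivatives in $u$ and $x$ are thus at most $CL\,36^{-L}\le Ce^{-\max\Lambda}$. This completes the proof of Lemma~\ref{lem:ladder}.

\subsection{Recovering the Hamiltonian}

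We prove Lemma~\ref{lem:real}. In the variable $\omega=e^x$, with $\omega_j=e^{x_j}$,
\begin{equation}
X=\sum_j\omega_j\,v_jv_j^T\Big(\frac1{\omega-\omega_j}+\frac1{\omega+\omega_j}\Big),\qquad
z=\frac{1+i\omega}{1-i\omega},\qquad\Gamma=\frac{2\omega}{1+\omega^2}.
\end{equation}
Thus $X$ is odd in $\omega$, and $\Im X\le0$ for $\Im\omega>0$. It follows that $S=z^3(1-iX)(1+iX)^{-1}$ is a symmetric rational function of $z$, unitary on the circle. It satisfies $S(1/z)=S(z)^{-1}$, and $\|S\|\le|z|^3$ in the disc. Solving Eq.~(\ref{S}) for $K$, we define
\begin{equation}
K=-(z+S/z)(1+S)^{-1}=\frac E2+\Gamma Y,\qquad Y=-i(1-S)(1+S)^{-1}.
\end{equation}
This matrix is unchanged by $z\to1/z$, so it is rational in $E$. It is analytic off $[-2,2]$, and $EK\to1$ as $E\to\infty$.

The matrix $Y$ is real symmetric for real $\omega$, and $\Im Y\le0$ for $\Im\omega>0$. Its poles, including a possible one at infinity, are therefore simple, and the finite ones have positive semidefinite residues. The factor $\Gamma$ cancels the poles at $\omega=0$ and $\infty$, and $E$ increases with $\omega>0$. Consequently
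\begin{equation}
K=\sum_l\frac{P_l}{E-E_l},\qquad-2<E_l<2,\qquad P_l\ge0,\qquad\sum_lP_l=1,
\end{equation}
with real symmetric $P_l$.

The range of $P_l$ lies in the kernel of $1+S$ at both points $e^{\pm ik_l}$ above $E_l$. At each of them, $\det(1+S)$ thus has a zero of order at least $\operatorname{rank}P_l$. Now
\begin{equation}
\det(1+S)=\frac{\det[1+z^3+i(1-z^3)X]}{\det(1+iX)} .
\end{equation}
Multiply numerator and denominator by $(1-i\omega)^{3N}\prod_j(\omega^2-\omega_j^2)$. Since each term of $X$ has rank at most one, both become polynomials of degree at most $2m+3N$. Hence $\sum_l\operatorname{rank}P_l\le m+3N/2$.

Write each $P_l$ as a sum of $\operatorname{rank}P_l$ matrices $ww^T$ with real $w$. Let $W'$ have the vectors $w^T$ as rows, and let $H'$ be diagonal with the corresponding entries $E_l$. Then $K=W'^T(E-H')^{-1}W'$ and $W'^TW'=1$. An orthogonal change of basis takes $W'$ to $W$, and $H'$ to the required $H$. All these choices can be made measurably in the data.

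\section{The first rows of a Cauchy matrix}
\label{app:C}

This is a standard block integration, of the kind used in Ref.~\onlinecite{brouwer}. Let $\mathcal X$ be a real symmetric $J\times J$ matrix with density proportional to $|\det(\mathcal X-i)|^{-(J+1)}$. Let its diagonal blocks be $A$ and $D$, and its upper right block be $(1+A^2)^{1/2}Z$. The Schur complement formula gives
\begin{equation}
\det(\mathcal X-i)=\det(A-i)\,\det\big[D-Z^TAZ-i(1+Z^TZ)\big].
\end{equation}
Substitute $D=Z^TAZ+(1+Z^TZ)^{1/2}D'(1+Z^TZ)^{1/2}$. The passage to the variables $(A,Z,D')$ has Jacobian $\det(1+A^2)^{(J-N)/2}\det(1+Z^TZ)^{(J-N+1)/2}$. Integrating over $D'$ leaves
\begin{equation}
P(A,Z)\propto\det(1+A^2)^{-(N+1)/2}\,\det(1+ZZ^T)^{-(J+N+1)/2}.
\end{equation}
So $A$ is independent of $Z$ and has the Cauchy density of size $N$. Its Cayley transform follows the COE.

Lebesgue measure on $Z$ induces on $V=ZZ^T$ a measure proportional to $(\det V)^{(J-2N-1)/2}dV$. For $G=J(1+V)^{-1}$, one has $dV\propto(\det G)^{-(N+1)}dG$. Therefore
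\begin{equation}
P(G)\propto(\det G)^{N/2}\det(1-G/J)^{(J-2N-1)/2},\qquad0<G<J .
\end{equation}
By dominated convergence, this density tends in $L^1$ to the one in Eq.~(\ref{bulk}) as $J\to\infty$.

\end{document}
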